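# Belief-Space Planning Is Undecidable for a Point Mass with Arbitrarily Weak Vertical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent belief-space planners are complete when the obstacles leave room for a fixed covariance tube. We show that completeness cannot be had without restrictions, even for a very simple robot. The robot is a discrete-time double integrator in three dimensions, with box-bounded acceleration, affine feedback, per-step chance constraints, and Gaussian noise on the vertical axis only. For every rational safety quantile $\kappa\ge1$ and every sufficiently small positive rational noise level, it is undecidable whether this robot can travel between two rest states among polytopic obstacles. This holds when safety is checked at the sample times, and when consecutive beliefs must share a given safe polytope. In both cases each hard instance has either a plan with positive clearance or no plan at all. It also holds when the volume swept between samples must be free, provided contact is allowed. Without noise, the last two problems reduce to graph search. Finally, we give one fixed map in which solvability from moving initial states is undecidable. No finite belief roadmap with computably bounded connecting maneuvers is complete for that map.

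## I. Introduction

A point mass that starts and ends at rest can follow any polygonal path if it moves slowly enough. Deterministic planning for it therefore reduces to connectivity of the free space. Under motion uncertainty this argument fails, because a robot may be able to cross a passage in which it cannot remain.

Belief roadmaps such as FIRM [2], CS-BRM [3] and maximal-coverage trees [4] address the difficulty by sampling beliefs and certifying maneuvers between them. They have no finite-time completeness guarantee. Rose, Jewison and How [1] obtain one with PRISM, which shrinks the covariance and then plans for the mean among inflated obstacles. Their guarantee requires, among other things, stationary endpoints and a free space that stays connected after inflation. The problem they pose is broader: to connect all initial Gaussian distributions to all final ones under state and control constraints. Unconstrained covariance reachability has been characterized [5], and fixed-horizon planning among obstacles can be posed as a mixed-integer convex program [6]. These results leave open whether any terminating planner can be sound and complete when the horizon is free.

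Classical geometric planning is decidable [7], although Canny and Reif proved strong lower bounds for compliant motion under uncertainty [8]. Undecidability is known for ray tracing [9], frictional mechanisms [10] and partially observed Markov decision processes [11]. For linear systems it is known for reachability with nonconvex control sets [12] and for stability of model predictive control [13]. In those two results the system or its control constraints encode the program. We know of no earlier undecidability result for chance-constrained covariance steering.

This paper shows that no such planner exists, even for a fixed, fully observed point mass. The robot can squeeze its covariance for only a bounded number of steps, so a low ceiling imposes a deadline. A chain of deadlines forces the robot around a track with saturated actuators. Its mean then carries two real numbers that it cannot alter to its advantage, and these are enough to verify a computation. Storing symbols in the digits of a position follows [8], [9], [14]. Comparing two words that advance at different rates follows Post [15].

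Our contributions, all for the robot and parameter range of Section II, are:

1. A sharp limit on how long the vertical position variance can stay at its minimum (Lemma III.1).
2. Undecidability of rest-to-rest planning under three safety rules, with positive clearance under two of them (Theorem VI.1).
3. A fixed map in which planning from moving starts is undecidable (Theorem VI.2), and the resulting limits on planners and finite roadmaps (Corollary VI.1).

## II. Problem Statement

### A. Notation

Inequalities between vectors are componentwise, and $\mathbf e_z$ is the vertical unit vector. For a risk level $\epsilon$, let $\kappa=\Phi^{-1}(1-\epsilon)$. For a scalar random variable $\zeta$, we write $\|\zeta\|$ for $\kappa$ times its standard deviation. We write $\mathcal K$ for the halting set, viewed as a set of positive integers.

### B. Problem

The state is $\mathbf x_k=(\mathbf p_k,\dot{\mathbf p}_k)\in\mathbb R^6$. The dynamics are those of a unit mass under zero-order hold:

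$$
\mathbf p_{k+1}=\mathbf p_k+\dot{\mathbf p}_k+\tfrac12(\mathbf u_k+\sigma w_k\mathbf e_z),\qquad
\dot{\mathbf p}_{k+1}=\dot{\mathbf p}_k+\mathbf u_k+\sigma w_k\mathbf e_z. \tag{1}
$$

The $w_k$ are independent standard normal variables.

**Assumption II.1.** The numbers $\kappa\ge1$ and $\sigma>0$ are fixed rationals with $\kappa\sigma\le1/7$.

A *plan* consists of a length $N$ and a law $\mathbf u_k=K_k(\mathbf x_k-\mu_k)+\mathbf v_k$ for $0\le k<N$. Here $\mu_k$ and $\Sigma_k$ denote the mean and covariance of $\mathbf x_k$. The chance constraints for the faces of the control box $[-1,1]^3$ are

$$
|v_{k,i}|+\|u_{k,i}\|\le1,\qquad i=1,2,3. \tag{2}
$$

The free space $\mathcal F\subset\mathbb R^3$ is the union of a finite list of closed rational polytopes, called *cells*. Let $E_k$ be the $\kappa$-standard-deviation ellipsoid of $\mathbf p_k$. The chance constraints for all faces of a polytope hold exactly when the polytope contains $E_k$.

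**Definition II.1 (Soundness).** A plan is *sound* if it satisfies (2), the boundary conditions $\mu_0=\mu_{\mathcal I}$, $\Sigma_0=0$, $\mu_N=\mu_{\mathcal G}$, $\Sigma_N\preceq I$, and the chosen safety rule for every $k$:

- *Sampled rule:* $E_k\subseteq\mathcal F$.
- *Swept rule:* $\operatorname{conv}(E_k\cup E_{k+1})\subseteq\mathcal F$.
- *Cellwise rule:* some cell contains $E_k\cup E_{k+1}$.

The plan has *positive clearance* if the rule still holds after every $E_k$ is enlarged by a ball of some positive radius.

Each rule implies the one before it. The sampled rule corresponds to soundness in [1], and the cellwise rule is the formulation of [6]. The last two rules prevent the robot from jumping over an obstacle between samples.

**Problem II.1.** *Given the cells and rational means $\mu_{\mathcal I},\mu_{\mathcal G}$, decide whether a sound plan of some length exists.*

An instance is *rest-to-rest* if both means have zero velocity.

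Section III derives the deadline. Section IV shows how linear constraints on a fast-moving mean verify a computation, and Section V turns those constraints into obstacles. Section VI states the main results. All proofs are in the Appendix.

## III. Reachability of the State Covariance

Let $z_k$ be the vertical position minus its mean, and put $a=\kappa\sigma/2$. The most recent disturbance cannot be cancelled, so $\|z_k\|\ge a$ for $k\ge1$. Holding this minimum excites the sampling zero of the double integrator at $-1$ [16], and the required control variance grows with time.

Let $L$ be the largest integer with
$$(64L-28)a^2\le1 .$$
Since $a\le1/14$, we have $L\ge3$.

**Lemma III.1 (Squeezing).**

1. There is $a_+>a$ such that no plan satisfying (2) has $\|z_k\|\le a_+$ at $L+1$ consecutive samples with $k\ge2$.
2. Select blocks of $L$ consecutive samples, each preceded by at least three unselected samples. From $\Sigma_0=0$, some purely vertical feedback gives $\|z_k\|=a$ on the blocks, and $\|z_k\|<1$ and $\|u_{k,3}\|\le1$ everywhere. At indices at least two away from every block, it also gives $\|u_{k,3}\|\le1/2$ and $\Sigma_k\preceq I$.

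The value of $L$ grows as the noise weakens, but it is finite for every $\sigma>0$.

## IV. Computing with the Mean

### A. A Reference Orbit

Let $H$ be a large odd integer. Asymptotic notation refers to $H\to\infty$. Its constants depend only on $\kappa$, $\sigma$ and the fixed automaton introduced below.

*Design time* $t$ corresponds to sample time $(Ht+1)/2$. Odd design times are samples, and even design times are midpoints of steps. *Module* $j$ is the design interval $[34j,34j+34]$, and $(j,t)$ means local time $t$ in that module. Four modules form a *lap*.

Let $\nu_j$ be the horizontal unit vector at angle $j\pi/2$. In module $j$, the orbit has the following velocity, in units of $H/2$:

- along $\nu_j$, it is $t-10$;
- along $\nu_{j+1}$, it interpolates linearly the values $-24,-14,-24,-10$ at $t=0,10,20,34$.

These velocities agree across module boundaries, and the speed is always $\Theta(H)$. Both acceleration components equal $\pm1$. The component along $\nu_{j+1}$ changes sign at $t=0,10,20$. We call these instants *kicks*.

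From $(j,10)$ to $(j+1,10)$, both coordinates are strictly monotone and the displacement is $478(H/2)^2(\nu_j-\nu_{j+1})$. The orbit is therefore a fixed simple closed regular $C^1$ curve, scaled by $H^2$. Its tangent line at $(j,10)$ meets it nowhere else.

The discrete *reference* $\mathbf r_k$ has the orbit's velocity at every sample, so it uses the orbit's average acceleration on each step. Each component is saturated, except that the switching component is zero on a step containing a kick. The reference is periodic, because its velocity reverses after half a lap. We take it rational and within $O(1)$ of the orbit.

### B. Three Monotone Registers

Let $\Delta_k$ and $\dot\Delta_k$ be the deviations of the horizontal mean position and velocity from the reference. Define
$$\Delta(k+s)=\Delta_k+s\dot\Delta_k,\qquad |s|\le1/2 .$$
By (1), this function is continuous and piecewise linear. Its slope changes at $k+1/2$ by the horizontal part of $\mathbf v_k$ minus the reference acceleration.

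In module $j$, write $Y=\nu_j\cdot\Delta$ and $X=\nu_{j+1}\cdot\Delta$ as functions of local design time. A saturated control can be changed in only one direction, so (2) gives:

> **(C)** $Y$ is concave on $[-14,34]$, $X$ is concave on $[0,10]$, and $-X$ is concave on $[10,20]$.

The *registers* of module $j$ are
$$\rho=(\alpha,\beta,\gamma)=\bigl(Y(-13),\;Y(-13)-Y(-14),\;-X(0)\bigr).$$
Those of module $j+1$ are then $\rho'=(X(21),\,X(21)-X(20),\,Y(34))$.

A *wall* is a linear inequality on $\Delta$ at one odd design time. The *standard walls* of a module, with offsets $o$ and $o'$, are

$$
X(1)\le\tfrac1{90}Y(1),\qquad -X(11)\le\tfrac14Y(11)+\tfrac{o}{10},\qquad X(21)\le20Y(21)+o'. \tag{3}
$$

Put

$$
M=\begin{pmatrix}20&680&0\\ 47/2&754&81\\ 1&47&0\end{pmatrix},\qquad
\mathbf s_1=\begin{pmatrix}120\\-3\\-7\end{pmatrix},\qquad
\mathbf s_2=\begin{pmatrix}6120\\-261\\683\end{pmatrix}.
$$

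Then $M\mathbf s_1=3\mathbf s_1$ and $M\mathbf s_2=-9\mathbf s_2$. Let $\Pi=\operatorname{span}(\mathbf s_1,\mathbf s_2)$, with norm $|x\mathbf s_1+y\mathbf s_2|_\Pi=\max(|x|,|y|)$.

Fix a small rational $\eta>0$. The *guards* for a point $\mathbf c\in\Pi$ are the six walls

$$
Y(t)\ge(1,\,t+13,\,0)\,M^j\mathbf c-\eta\quad\text{in module } j\in\{0,1\},\quad t\in\{25,27,29\}. \tag{4}
$$

We call a deviation *tight* if its slope changes only at kicks, on the switching axis, and it meets every wall other than the guards with equality.

**Lemma IV.1 (Registers).** Suppose that (C) holds.

1. The walls (3) imply $\rho'\le M\rho+(o',\,o+o',\,0)$, with equality for a tight deviation.
2. Suppose module 0 has registers $\rho$ and standard walls with zero offsets. If the guards for $\mathbf c$ hold and $\rho\le\bar\rho\in\Pi$, then $|\bar\rho-\mathbf c|_\Pi\le\eta$. Conversely, a tight deviation with $\rho\in\Pi$ and $|\rho-\mathbf c|_\Pi\le10^{-5}\eta$ satisfies the guards strictly.

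Since $M$ is nonnegative, departing from a tight trajectory can only lower later registers. The guards bound them from below, so such departures never help.

### C. A Two-Speed Automaton

One lap multiplies the two coordinates of $\Pi$ by $81$ and $81^2$. It can therefore read one base-81 digit of the first coordinate and two of the second.

Consider a finite directed multigraph with vertices $q_0$ and $q_f$, whose edges have labels $(d;b,b')\in\{0,1,2,3\}\times\{0,1\}^2$. A walk of length $T$ spells two strings, $d_0\cdots d_{T-1}$ and $b_0\cdots b_{2T-1}$.

Given positive integers $J$ and $n$, set $\iota_k=2$ for $k\in\{0,J,\dots,(n-1)J\}$ and $\iota_k=0$ otherwise. Position $k<T$ is *consistent* if $d_k=b_k+\iota_k$.

**Lemma IV.2 (Automaton).** There are a fixed multigraph and a fixed $J$ with the following properties. If $n\in\mathcal K$, some walk from $q_0$ to $q_f$ is consistent at every position. If some such walk is consistent at all but its last four positions, then $n\in\mathcal K$.

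### D. Lanes

Number the vertices by distinct integers. Put $\mathbf c_q=100q\eta\,\mathbf s_1$ and

$$
\varrho(q,\chi,\psi)=\mathbf c_q+10^{-9}\eta\,(2127\chi\,\mathbf s_1-41\psi\,\mathbf s_2).
$$

A *lane* is a portion of the reference together with a list of walls. Lanes meet at the time $(3,33)$, taken modulo one lap.

*Edge lanes.* Each edge $q\to q'$ with label $(d;b,b')$ has a lane lasting one lap. It has standard walls in all four modules, zero offsets in modules 0 and 1, and the guards for $\mathbf c_q$.

By Lemma IV.1, the offsets of one module can translate the first two registers arbitrarily. Since $M_{32}\ne0$, two consecutive modules can produce any translation. We choose rational offsets in modules 2 and 3 so that the lap's affine map sends

$$
\varrho(q,\chi,\psi)\ \longmapsto\ \varrho\bigl(q',\ 81(\chi-d),\ 81^2\psi-81^2b-81b'\bigr). \tag{5}
$$

*Goal lane.* This lane runs from the meeting time to $(3,10)$. Its only walls are the standard walls of module 0, with zero offsets, and the guards for $\mathbf c_{q_f}$.

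*Start lane.* This lane runs from $(0,10)$ to the meeting time. Let $\lambda=10723/1080$. Its walls in module 2 are

$$
-X(11)\ge g_2,\qquad -X(13)\le g_2,\qquad Y(15)\ge g_1,\qquad Y(17)\le g_1, \tag{6}
$$

and its walls in module 3 are

$$
X(1)\le0,\qquad -X(11)\le0,\qquad Y(21)+\tfrac{35\lambda}{48}X(21)\le0. \tag{7}
$$

To define $g_1$ and $g_2$, put $\iota=\sum_k\iota_k81^{-k}$ and note that $2127\mathbf s_1-41\mathbf s_2=4320\,(1,1,-\lambda)$. Hence there are unique rationals $g_1,g_2$ such that

$$
\bigl\{s(1,1,-\lambda)+(0,\,81g_1,\,\tfrac{13}{35}g_2):s\in\mathbb R\bigr\}
=\bigl\{\varrho(q_0,\xi+\iota,\xi):\xi\in\mathbb R\bigr\}. \tag{8}
$$

These two numbers are computable from $n$ and are $O(\eta)$ uniformly in $n$. No other wall depends on $n$.

In the *moving-start* variant, we delete the walls (6). The deviation instead begins at $(2,19)$ with $X=-g_2$, $Y=g_1$ and zero slope.

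A *route* consists of the start lane, any finite sequence of edge lanes, and the goal lane.

**Lemma IV.3 (Simulation).** For a sufficiently small $\eta$, independent of $n$ and $H$, the following hold in both variants.

1. If a deviation along some route satisfies (C) and all the walls, then $n\in\mathcal K$.
2. If $n\in\mathcal K$, some route has a deviation with $|\Delta|\le1/2$ that satisfies all the walls strictly. Its slope changes only at kicks, on the switching axis, by $O(1)$ in design time. It vanishes in the last module of the route and, except in the moving-start variant, in the first.

## V. The Environment

We now build cells that force a sound plan to follow a route. Put $L'=L$ under the sampled rule and $L'=L-2$ under the other two rules.

*Halls.* Start from the sample just after $(0,10)$, and extend the reference of the start lane backward by braking each axis at full rate until it stops. Extend the goal lane forward from the sample just after $(3,10)$ in the same way. Each extension stays within $O(1)$ of a tangent line of the orbit. We call the extensions the *start hall* and the *goal hall*.

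*Levels.* Give the $i$th lane its own *level*, at height $10\cdot2^i$. The resting ends of the two halls, at their levels, define $\mu_{\mathcal I}$ and $\mu_{\mathcal G}$.

*Intervals and gaps.* Fix a constant $G\ge L+10$ large enough that $G-10$ steps suffice for a rest-to-rest move between any two levels with acceleration at most $1/2$. Divide the samples of each lane into intervals separated by *gaps* of exactly $L'$ samples. Each hall is one interval. Every other interval has between $G$ and $3G$ samples. We also require the following.

- One interval around the meeting time is common to all lanes.
- On the start lane, $(2,19)$ is the first sample of an interval.
- A wall's sample is last in its interval if the reference velocity points out of the permitted half-plane, and first otherwise.

The prescribed samples are $\Omega(H)$ apart, so such a division exists for large $H$.

The reference velocity crosses every wall at rate $\Omega(H)$. Indeed, its components along $(\nu_j,\nu_{j+1})$, in units of $H/2$, are $(-9,-23)$, $(1,-15)$ and $(11,-23)$ at $t=1,11,21$. These are not tangent to the corresponding walls in (3), (6) or (7). The other walls involve one coordinate, whose velocity is nonzero at that time.

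*Footprints.* The *footprint* of an interval is $\operatorname{conv}\{\mathbf r_k\}+[-1,1]^2$, where $k$ ranges over the interval. If the interval contains a wall's sample $k^*$, we intersect the footprint with the half-plane of points $\mathbf p$ for which $\mathbf p-\mathbf r_{k^*}$ satisfies that wall. The other reference points of the interval lie in this half-plane with margin $\Omega(H)$.

*Cells.* The cells are the following.

- Each interval other than the common one gives a *room*: the vertical prism over its footprint, extending one unit above and below its level.
- The common interval gives the *shaft*: the prism over its footprint from one unit below the lowest level to one unit above the highest. The shaft counts as a room of every level.
- Each level has a *slab*: a large square containing all footprints in its interior, thickened by $h$ above and below the level.

Under the swept rule, take $h=a$. Under the other rules, take a rational $h>a$ sufficiently close to $a$. The constants are chosen in the order $G,\eta,H,h$, and none depends on $n$.

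**Lemma V.1 (Deadline).** In a sound plan, among any $L'+1$ consecutive samples with $k\ge3$, at least one has its mean position in a room.

**Lemma V.2 (Phase locking).** For large $H$, the mean of every sound plan follows a route, after a single shift of time. Its deviation satisfies (C) and every wall of that route. The same holds in the moving-start variant.

In the moving-start variant, $\mu_{\mathcal I}$ is the reference state at $(2,19)$ on the start level, plus the prescribed deviation.

## VI. Theoretical Results

**Theorem VI.1 (Undecidability).** *Fix $\kappa$ and $\sigma$ satisfying Assumption II.1, and fix one of the three safety rules. There is a computable sequence of rest-to-rest instances of Problem II.1 whose $n$th member has a sound plan if and only if $n\in\mathcal K$. Moreover:*

1. *The instances differ only in the right-hand sides of four inequalities.*
2. *The free space has connected interior, and both endpoints are at distance at least one from the obstacles.*
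3. *Under the sampled and cellwise rules, every solvable instance has a plan with positive clearance.*

By item 3, the result for those two rules is the same whether or not contact is allowed. In particular, it applies to the soundness notion of [1]. Under the swept rule, our plans touch the slab boundaries.

**Theorem VI.2 (One fixed map).** *Under Assumption II.1, each safety rule has one list of cells and one stationary goal for which it is undecidable whether a given rational initial mean, with nonzero velocity allowed, admits a sound plan.*

The next statement is the classical slow-motion argument. We record it to identify the role of the noise.

**Lemma VI.1 (No noise).** Let $\sigma=0$. Under the swept or cellwise rule, a rest-to-rest instance is solvable exactly when its endpoints lie in the same component of $\mathcal F$. This can be decided in polynomial time. Under the sampled rule the same condition is sufficient, so every instance in Theorem VI.1 becomes solvable.

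**Corollary VI.1 (Limits on planners).** *Under Assumption II.1 and any of the three rules:*

1. *No algorithm is sound, complete and terminating on all rest-to-rest instances. Problem II.1 is complete for the recursively enumerable sets.*
2. *No computable function of the instance bounds the length of a shortest sound plan.*
3. *For the map and goal in Theorem VI.2, no finite belief roadmap is sound and complete if its connecting maneuvers have length bounded by a computable function of the query. This holds however the roadmap is constructed.*

These results are consistent with the guarantee in [1]. By Lemma III.1, no repeatable covariance tube fits in our slabs, so inflating the obstacles disconnects the free space.

The lower bounds also hold for affine feedback on the whole state history, because their proofs use only causality and Gaussianity. See [17] for the general relation between that class and memoryless feedback.

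## VII. Conclusion

Arbitrarily weak noise on one axis changes rest-to-rest planning for a point mass, under the swept and cellwise rules, from graph search to an undecidable problem. Structural hypotheses such as the connectivity assumption of PRISM can be weakened, but they cannot be removed altogether.

Our construction uses three spatial dimensions, sampled-data dynamics and noise-free horizontal axes. Its maps are very large, and we give no clearance bound uniform in $n$. It does not rule out planners that are complete for a prescribed margin. We have not settled the planar case, the case of noise on every axis, or the swept rule with positive clearance.

## Appendix

**Proof of Lemma III.1.**
Let $\dot z_k$ and $\tilde u_k$ be the vertical velocity and control minus their means. Put $f_{k+1}=\sigma w_k/2$, so that $\|f_k\|=a$. Define $\zeta_k=(2z_k+\dot z_k)/4$ and $\zeta_{-1}=0$. Equation (1) gives

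$$
z_k=\zeta_k+\zeta_{k-1},\qquad \dot z_k=2(\zeta_k-\zeta_{k-1}),\qquad
\tilde u_k=2(\zeta_{k+1}-f_{k+1}-2\zeta_k+\zeta_{k-1}).
$$

For $k\ge1$, each of $z_k$ and $\zeta_k$ is $f_k$ plus a variable independent of $f_k$.

*Part 1.* Suppose $\|z_i\|^2\le a^2+\theta^2$ for $k+1\le i\le k+L+1$, where $k\ge1$. Then $\hat z_i=z_i-f_i$ satisfies $\|\hat z_i\|\le\theta$, and $\zeta_i=f_i+\hat z_i-\zeta_{i-1}$. For $j=k+L$ we obtain

$$
\tilde u_j=2\hat z_{j+1}-6\hat z_j-6f_j+8\zeta_{j-1},\qquad
\zeta_{j-1}=\pm\zeta_k+\sum_{i=k+1}^{j-1}\pm(f_i+\hat z_i).
$$

The variables $\zeta_k,f_{k+1},\dots,f_j$ are independent, and $\|\zeta_k\|\ge a$. Hence
$$\|\tilde u_j\|\ge a\sqrt{64L+36}-8L\theta .$$
By the maximality of $L$, this exceeds one for small $\theta>0$, contradicting (2). Take $a_+=\sqrt{a^2+\theta^2}$.

*Part 2.* If sample $k+1$ is selected, use $\tilde u_k=-2z_k-2\dot z_k$, which gives $z_{k+1}=f_{k+1}$. Otherwise use $\tilde u_k=-z_k-\frac32\dot z_k$, which gives $\zeta_{k+1}=f_{k+1}$.

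For a block $k+1,\dots,k+L$, we have $\zeta_{k-1}=f_{k-1}$ and $\zeta_k=f_k$. Thus $\|\zeta_{k+i}\|^2=(i+1)a^2$ for $0\le i\le L$. The control variances are:

| Step | $\lVert\tilde u\rVert^2/a^2$ |
|---|---|
| $k$ | $40$ |
| $k+i$, for $1\le i\le L-1$ | $64i+36$ |
| $k+L$ | $36L+16$ |
| $k+L+1$ | $4L+20$ |
| away from the blocks | at most $20$ |

Every entry is at most $64L-28$, and $\sqrt{20}\,a<1/2$. Also $\|z_i\|^2\le(L+2)a^2<1$ throughout. Away from the blocks, $z_i$ and $\dot z_i$ have total variance at most $10a^2/\kappa^2<1$. The horizontal covariance is zero. ∎

**Proof of Lemma IV.1.**
Concavity gives
$$Y(t)\le\alpha+(t+13)\beta\qquad(-13\le t\le34). \tag{9}$$
By (C), (3) and (9),

$$
\begin{aligned}
X(10)&\le10X(1)-9X(0)\le\tfrac19(\alpha+14\beta)+9\gamma,\\
-X(20)&\le-10X(11)+9X(10)\le\tfrac72\alpha+74\beta+81\gamma+o,\\
X(21)&\le20\alpha+680\beta+o',\\
Y(34)&\le\alpha+47\beta .
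\end{aligned}
$$

Part 1 follows. For a tight deviation, every inequality used is an equality.

For part 2, write $\bar\rho-\mathbf c=x\mathbf s_1+y\mathbf s_2$. By (4), (9) and $M\ge0$,
$$(1,t+13,0)M^j(\bar\rho-\mathbf c)\ge-\eta .$$
For $j=0$ and $t=25,27,29$, the left sides are
$$6x-3798y,\qquad -4320y,\qquad -6x-4842y .$$
For $j=1$, replace $(x,y)$ by $(3x,-9y)$. The two inequalities at $t=27$ give $|y|\le\eta/4320$. The other two at $j=0$ then give $|x|\le\eta$.

Conversely, if $|x|,|y|\le10^{-5}\eta$, all six expressions have absolute value below $\eta/2$. For a tight deviation, the guards therefore hold strictly. ∎

**Proof of Lemma IV.2.**
We use the standard simulation of a Turing machine on a circular tape, as in the clockwise machines of [18]. It gives a fixed deterministic machine with a finite control and a queue. Each step removes the front letter and appends one or two letters. The machine halts on the input $1^n\#$ exactly when $n\in\mathcal K$.

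Encode its letters and one extra blank by distinct $J$-bit blocks. To *mark* a block, add two to its first digit. We describe transitions that read one block in the $d$ string and write two blocks in the $b$ string. Each transition is implemented by a path of $J$ edges with private intermediate vertices.

- At $q_0$, read a marked $1$, write $11$, and remain at $q_0$. Alternatively, read an unmarked $1$, write $1\#$, and enter the machine's initial state.
- At a nonhalting state, read an unmarked blank, write two blanks, and remain there. Alternatively, read an unmarked letter, write what the machine appends (padded with a blank if necessary), and enter its next state.

From the halting state, add four further steps leading to $q_f$. Each allows every value of $d$ and has $b=b'=0$.

Consistency says that block $m$ is read as it was written, and that it is marked exactly when $m<n$. After $m$ transitions, the written blocks numbered $m,\dots,2m-1$ therefore act as a queue. The first $n$ transitions produce $1^n$, and the next produces $1^n\#$.

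From then on, deleting blanks gives exactly the machine's computation. Each run of blanks is finite, so the next letter is always reached. The last four steps can always be chosen consistently, and they do not affect whether the machine has halted. ∎

**Proof of Lemma IV.3.**
*Part 1.* In module 2 of the start lane, (6) and concavity imply $-X(20)\le g_2$ and $Y(34)\le g_1$. In the moving-start variant, the same bounds follow from the initial values and zero initial slope.

In module 3, these bounds read $-Y(-14)\le g_2$ and $-X(0)\le g_1$. Put $s=X(21)$. Then (7) and (C) give

$$
-X(20)\le81g_1,\qquad
Y(34)\le\tfrac{48}{35}Y(21)-\tfrac{13}{35}Y(-14)\le-\lambda s+\tfrac{13}{35}g_2 .
$$

By (8), the next registers are at most $\bar\rho_0=\varrho(q_0,\xi+\iota,\xi)$ for some real $\xi$.

Suppose the route has $T$ edge lanes. Apply their affine maps to $\bar\rho_0$ to obtain $\bar\rho_1,\dots,\bar\rho_T\in\Pi$. Since $M\ge0$, these vectors dominate the actual registers at the start of each lap. By Lemma IV.1, $\bar\rho_k$ is within $\eta$ of the point guarded by the next lane.

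We check that the lanes form a walk from $q_0$ to $q_f$. The first guard gives $41\cdot10^{-9}|\xi|\le1$. So the $\mathbf s_1$ coordinate of $\bar\rho_0$ is within $53\eta$ of that of $\mathbf c_{q_0}$. After a lane $q\to q'$, its guard and (5) place that coordinate within $82\eta$ of that of $\mathbf c_{q'}$. Distinct guarded points are at least $100\eta$ apart, so each lane must guard the vertex just reached.

Thus $\bar\rho_T=\varrho(q_f,\chi_T,\psi_T)$, and the last guard gives $|\chi_T|,|\psi_T|<10^8$. Extend both label strings by zeros. Iterating (5) gives

$$
\sum_{k\ge0}(b_k+\iota_k-d_k)81^{-k}=81^{-T}\chi_T-81^{-2T}\psi_T .
$$

The coefficients on the left are integers in $[-3,3]$. If the first nonzero one has index $k$, the left side has magnitude at least $81^{-k}/2$. Hence $81^{T-k}<4\cdot10^8<81^5$, so $k\ge T-4$. Lemma IV.2 now gives $n\in\mathcal K$.

*Part 2.* Take a consistent walk, and put $\xi=\sum_{i<2T}b_i81^{-i}$. Let $s$ be the corresponding parameter in (8).

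A tight deviation is constructed as follows.

- The kicks at $0$ and $10$ in modules 1 and 2 of the start lane set the two lines prescribed by equality in (6). The moving-start variant needs no such step.
- The kick at $(2,20)$ gives $Y(21)=-35\lambda s/48$ in module 3.
- The three kicks of module 3 give $X(1)=X(11)=0$ and $X(21)=s$.
- Each standard wall is met with equality by choosing the kick just before it.
- In the goal lane, the kicks at $0$ and $10$ in modules 1 and 2 bring both coordinates and their slopes to zero. This does not affect the guards.

After $k$ edge lanes, the registers are $\varrho(q,\chi_k,\psi_k)$, where $q$ is the current vertex and

$$
\chi_k=\sum_{i\ge k}(b_i+\iota_i)81^{k-i},\qquad
\psi_k=\sum_{i\ge2k}b_i81^{2k-i}.
$$

Both numbers lie in $[0,4)$. The registers are therefore within $10^{-5}\eta$ of $\mathbf c_q$, and the guards hold strictly.

There are finitely many lanes, so the deviation and its slopes are $O(\eta)$, uniformly in $n$ and $T$. Choose $\eta$ so that $|\Delta|\le1/4$.

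Finally, tighten every wall other than the guards by $\theta>0$, and repeat the construction with the same $s$. On this finite route, the deviation depends continuously on $\theta$. For small $\theta$ it satisfies all the original walls strictly, and $|\Delta|\le1/2$. ∎

**Two geometric facts.**
On each level, the reference stays within $O(1)$ of a fixed simple regular $C^1$ curve scaled by $H^2$. For the start and goal levels, this curve includes a tangent segment for the hall. Such a curve is bi-Lipschitz in arc length, and reference steps outside the halls have length $\Theta(H)$. This gives:

> **(D)** Distinct footprints on a level are $\Omega(H)$ apart. A reference point on that level's lane, or within $O(1)$ steps of the shaft, is $\Omega(H)$ from every footprint on the level other than that of its own interval.

Outside the shaft, the mean is within one unit of a level. By (1) and (2), the second difference of its height is at most one in magnitude. Three consecutive samples outside the shaft, on levels $i,j,l$, thus satisfy $10\,|2^i-2^{j+1}+2^l|\le5$. This forces $i=j=l$, and gives:

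> **(Z)** Three consecutive samples whose means are outside the shaft lie on the same level.

**Proof of Lemma V.1.**
Suppose the mean position $\mathbf m$ at a sample $k\ge1$ is in no room. It lies in a slab, whose level we call height zero. Call a horizontal point *bare* if it is in no footprint of this level. Above a bare point, the part of $\mathcal F$ with heights in $[-2,2]$ has heights in $[-h,h]$.

The projection of $\mathbf m$ is bare. The latest disturbance ensures that $E_k$ contains $\mathbf m\pm a\mathbf e_z$. Hence $|m_z|\le h-a$.

*Cellwise rule.* A cell containing $E_k$ must be the slab. Therefore $\|z_{k-1}\|,\|z_k\|,\|z_{k+1}\|\le h$, and we may assume $h\le a_+$.

*Swept rule.* Here $h=a$ and $m_z=0$. The convex set $\operatorname{conv}(E_k\cup E_{k\pm1})$ contains $\mathbf m+a\mathbf e_z$. Near that point it has height at most $a$, so by convexity it has height at most $a$ everywhere. The same argument applies from below. Thus all three samples have $\|z\|\le a$.

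*Sampled rule.* Choose $\mathbf y$ with $\mathbf m\pm\mathbf y\in E_k$ and $y_z=\|z_k\|$. Fix $\tau\in(0,1)$ so that $\tau\operatorname{diam}\mathcal F$ is less than one and less than half the distance between any two footprints on a level. This choice can be made independently of $n$ and of $h\le2a$.

The two points
$$\mathbf m\pm\bigl((1-\tau)a\mathbf e_z+\tau\mathbf y\bigr)$$
belong to $E_k$. Their projections are too close to lie in different footprints. They cannot lie in the same footprint, because their midpoint is bare. So one projection is bare, and
$$(1-\tau)a+\tau\|z_k\|\le h+|m_z|\le2h-a .$$
For $h$ close enough to $a$, this gives $\|z_k\|\le a_+$.

Now suppose $L'+1$ consecutive samples with $k\ge3$ are outside the rooms. The final sample is not among them, since it lies in the goal hall. Under each rule we obtain $L+1$ consecutive samples with index at least two and $\|z\|\le a_+$. This contradicts Lemma III.1. ∎

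**Proof of Lemma V.2.**
Say that the plan is *locked at a room $R$* at time $k$ if its mean is in $R$ and, on aligning $k$ with the last reference sample of $R$,
$$|\Delta_k|+|\dot\Delta_k|\le\sqrt H .$$

*Step 1: Locking propagates.* Suppose the plan is locked at $R$ and the next room is not the goal hall. Consider a window of $O(1)$ samples that starts two samples before $k$ and ends two samples after the second gap following $R$.

Accelerations are bounded, so $\Delta=O(\sqrt H)$ in this window and the speed is $\Theta(H)$. In particular, the plan cannot end there. By (D), samples outside the common interval are outside the shaft. By (Z), the plan can change level only while passing that interval.

If the window includes an exit from the shaft, the level after the exit determines the next lane. It cannot be the start level: that level has no room just after the shaft, so (D) would contradict Lemma V.1.

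Let $R'$ be the room after $R$. By (D), the $L'$ samples of each gap lie outside all rooms. Lemma V.1 then puts both neighbors of each gap in rooms, and (D) identifies those rooms. In particular, the samples $k'$ and $k''$ aligned with the beginning and end of $R'$ lie in $R'$.

Within the window, the reference differs by $O(1)$ from uniform motion along a line. The room $R$ lies within $O(1)$ of the half-line ending at $\mathbf r_k$. The room $R'$ lies within $O(1)$ of the segment from $\mathbf r_{k'}$ to $\mathbf r_{k''}$. So the transverse component of $\Delta$ is $O(1)$ at these three times. Its forward component is at most $O(1)$ at $k$ and $k''$, and at least $-O(1)$ at $k'$.

Bounded acceleration also implies that $\Delta$ is within $O(1)$ of an affine function on the window. An affine function bounded above at $k$ and $k''$, and bounded below at $k'$ strictly between them, is bounded on the window. Hence $\Delta$ and $\dot\Delta$ are $O(1)$. For large $H$, the plan is locked at $R'$ with the same time shift.

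*Step 2: A plan starting at rest becomes locked.* Let $k_1$ be the first time that the mean is in a room other than the start hall. Let $k<k_1$ be its last earlier time in the hall. By (Z), the plan stays on the start level before $k_1$. At $k_1$ it is on that level or in the shaft.

The starting point is $\Omega(H^2)$ from all other rooms of that level, so $k_1=\Omega(H)$. By Lemma V.1, the plan visits the hall at bounded intervals up to time $k$, and $k_1-k\le L'+1$. The hall has width $O(1)$. Hence the transverse position and velocity are $O(1)$ through time $k_1$.

Let $\ell_i$ be the forward coordinate, measured from the starting point. Let $V$ be the forward reference speed at the end of the hall, and $\ell^*$ its forward coordinate there. Then $\ell^*=V^2/2+O(1)$. The hall's tangent line meets the orbit at only one point, so the room reached at $k_1$ must lie ahead of the hall. Therefore

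$$
\ell_{k_1}\ge\ell^*+(L'+1)V-O(1),\qquad \ell_k\le\ell^*+O(1). \tag{10}
$$

In particular, $\dot\ell_k>0$. Let $j<k$ be the last time with $\dot\ell_j\le0$. The speed at $j$ is $O(1)$, and a hall visit occurs within $O(1)$ steps of $j$. So $\ell_{j+1}\ge-O(1)$ and $\dot\ell_{j+1}\le1$. For $j<i<k$, (1) and (2) give
$$\dot\ell_{i+1}^2-\dot\ell_i^2\le2(\ell_{i+1}-\ell_i).$$
Summing yields $\dot\ell_k\le V+O(1)$.

Together with (10) and $k_1-k\le L'+1$, this forces
$$k_1-k=L'+1,\qquad \dot\ell_k=V+O(1),\qquad \ell_k=\ell^*+O(1).$$
Thus the plan is locked at the start hall.

In the moving-start variant, the deviation and its velocity are $O(1)$ through the first room and the following gap. Lemma V.1, (D) and (Z) then give locking at that room.

*Step 3: Conclusion.* The plan is finite and ends at rest. By Steps 1 and 2, it must therefore reach the last room before the goal hall, having followed a route. Every wall belongs to the first or last sample of a room, and we have shown that the mean is in the room at that sample. All walls of the route hold. Property (C) follows from (2). ∎

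**Proof of Theorems VI.1 and VI.2.**
If a sound plan exists, Lemma V.2 and Lemma IV.3(1) give $n\in\mathcal K$.

Conversely, let $n\in\mathcal K$. Use zero horizontal feedback, and let the horizontal mean be the reference plus the deviation from Lemma IV.3(2). At a kick, the switching component of the reference acceleration is zero and its correction is $O(1/H)$. Everywhere else the reference acceleration is unchanged. So the horizontal constraints (2) hold.

Use the vertical feedback of Lemma III.1(2). Under the sampled rule, select the $L$ samples of each gap. Under the other rules, select the $L-2$ samples of each gap and its two neighbors.

Keep the vertical mean at the current level, except in the shaft. There, move to the next level with acceleration at most $1/2$, at least two samples away from the selected blocks. The choice of $G$ allows this. Thus (2) holds vertically, and $\Sigma_N\preceq I$.

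Each $E_k$ is a vertical segment. At the samples of an interval, it lies in the interior of the corresponding room. At selected samples it has half-length $a$ and lies in the slab, strictly so when $h>a$. This proves soundness under the sampled rule. With the second selection, each step lies in one room or one slab, which proves soundness under the cellwise and swept rules. The plan is finite, so its clearance is positive when $h>a$.

Only the four walls (6) depend on $n$. Every room overlaps a slab in its interior, and every slab overlaps the shaft in its interior. Each hall contains a unit ball around its resting endpoint. This proves Theorem VI.1.

In the moving-start variant, the walls (6) are absent and only $\mu_{\mathcal I}$ depends on $n$. This proves Theorem VI.2. ∎

**Proof of Lemma VI.1.**
Each $E_k$ is now a point. Under the swept and cellwise rules, a sound plan stays in one component of $\mathcal F$.

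Conversely, two points in one component are joined by a polygonal path whose segments each lie in a cell. To traverse a segment with displacement $\mathbf y$, use acceleration $\mathbf y/m^2$ for $m$ steps and its negative for $m$ steps. For large $m$, this is an admissible rest-to-rest move along the segment under all three rules.

The components of $\mathcal F$ correspond to those of the intersection graph of the cells, which linear programming computes in polynomial time. ∎

**Proof of Corollary VI.1.**
For fixed $N$, existence of a sound plan is a first-order sentence over the reals with rational coefficients. It is decidable by Tarski's theorem [19]. Enumerating $N$ shows that the solvable instances are recursively enumerable. Theorem VI.1 then gives item 1.

A computable bound on plan length would turn this enumeration into a decision procedure. This gives item 2.

For item 3, simple paths in a finite roadmap have total maneuver length bounded by a constant. If the roadmap were sound and complete, adding the bounds for its connecting maneuvers would give a computable bound on plan length in the fixed map. This contradicts Theorem VI.2. ∎
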